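# Worst-Case Overfitting Exponents of Log-Likelihood-Based Information Criteria in High-Dimensional Multivariate Linear Regression Models with Nonnormal Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast an information criterion stops overfitting when the error distribution is unknown. The number of explanatory variables is fixed, their empirical distribution converges together with its second moments, and the ratio of the number of responses to the sample size tends to $c\in(0,1)$. The known condition for avoiding overfitting is unaffected by nonnormal errors. We show that the exponential rate is affected, by an amount governed by the nonnormality of the *design*.

For the AIC and $\mathrm{AIC_c}$ in their consistent ranges, consider a single explanatory variable or an elliptical limiting design. The normal-theory rate is guaranteed for all exchangeable errors if and only if the limiting design is normal. The loss is at most the Kullback–Leibler divergence from normality of the limit law of a standardized explanatory variable. This bound is sharp, even for i.i.d. errors, exactly for an explicit class of normal scale mixtures. For the HQC, BIC and CAIC, we obtain the exact worst-case rate for general designs, under a condition on tied values and apart from one boundary case.

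**Key words:** AIC, BIC, Brascamp–Lieb inequality, Exchangeability, High-dimensional asymptotic framework, Large deviations, Nonnormality, Selection probability.

## 1. Introduction

Multivariate linear regression relates an $n\times p$ response matrix $Y$ to a nonrandom $n\times k$ matrix $X=(x_1,\dots,x_n)'$ with centered columns. For $j\subseteq\omega=\{1,\dots,k\}$, let $X_j$ contain the columns indexed by $j$, and let $P_j$ be the projection onto their span. Suppose that

$$Y=\mathbf 1_n\mu_*'+X_{j_*}\Theta_*+\mathcal E\Sigma_*^{1/2},$$

with $\Sigma_*$ positive definite. The subset $j_*$ is commonly estimated by minimizing

$$\mathrm{IC}_m(j)=n\log|\hat\Sigma_j|+m(j),\qquad n\hat\Sigma_j=Y'(I_n-\mathbf 1_n\mathbf 1_n'/n-P_j)Y,$$

where $m(j)$ is a penalty. The AIC, $\mathrm{AIC_c}$, HQC, BIC and CAIC have this form.

Let $p/n\to c\in(0,1)$. Yanagihara, Wakaki and Fujikoshi (2015) obtained consistency conditions for normal errors. Yanagihara (2013) showed that the condition against overfitting, a penalty per variable asymptotically above $-n\log(1-c)$, also suffices for nonnormal i.i.d. errors. His key lemma rests on the exchangeability of the rows of $\mathcal E$, and it gives convergence in probability. Bai, Fujikoshi and Hu (2018) and Bai *et al.* (2023) proved strong consistency results with growing $k$ when the entries of $\mathcal E$ are i.i.d.

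Under normality, the overfitting probability decays exponentially, at a rate that does not depend on $X$. Our aim is to determine how far Yanagihara's robustness result extends to this rate. The main findings are as follows.

- For penalties of order $n$ in the consistent range, suppose that $k=1$ or that the limiting design is elliptical. Then the normal rate survives all exchangeable errors only for normal designs. For a class of scale-mixture designs, the worst loss under i.i.d. errors is exactly the divergence of a standardized explanatory variable from normality (Corollary 1).
- For penalties of larger order than $n$, normal errors give superexponential decay. Nonnormal i.i.d. errors can reduce it to exponential decay, however large the penalty is. Under a condition on ties, and outside one boundary case, we identify the designs for which this happens and find the exact exponent (Theorem 2).

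Box and Watson (1962) observed, through moment approximations, that the nonnormality of regressors controls the robustness of regression tests. Our results are a high-dimensional, large-deviation form of their principle. Related tail results concern Hotelling's statistic, either under sign symmetry (Eaton & Efron, 1970; Pinelis, 1994) or in fixed dimension (Dembo & Shao, 2006; Liu *et al.*, 2026). For a balanced two-level variable, the exponent in Theorem 2 agrees with Odlyzko's (1988) count of sign vectors in a subspace. To our knowledge, the dependence of the worst-case exponent on a general design has not been determined before.

Section 2 fixes the setting, and Section 3 collects five lemmas. Sections 4 and 5 treat the two orders of penalty. Section 6 evaluates some exponents, and Section 7 discusses what remains open. The lemmas are proved in the Appendix.

## 2. Notation and Assumptions

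All subsets of $\omega$, including the empty set, are candidate models. We use the following assumptions.

**B0.** The number $k$ is fixed, $p/n\to c\in(0,1)$, and the penalty is nonrandom. For some $a\in(-\log(1-c),\infty]$, we have $\{m(j\cup\{l\})-m(j)\}/n\to a$ for all $j$ and $l\notin j$.

**B1.** The empirical distribution of $x_1,\dots,x_n$ converges weakly to $\nu$, and $X'X/n\to R_0=\int xx'\,\nu(dx)$, which is positive definite.

The lower bound on $a$ is condition C2-1 of Yanagihara (2013). We have $a=2c$ for the AIC, which requires $c<0.797$ approximately. We have $a=c(2-c)/(1-c)^2$ for the $\mathrm{AIC_c}$, and $a=\infty$ for the HQC, BIC and CAIC. Assumption B1 gives $\max_i\|x_i\|^2=o(n)$, and hence implies his design assumptions A4 and A5.

Let $\mathcal U=\{u:u'R_0u=1\}$, and let $\nu_u$ be the law of $u'x$ under $\nu$. For $u\in\mathcal U$, it has mean 0 and variance 1. For $l\notin j$, rescale $(I_n-P_j)X_{\{l\}}$ to a vector $e$ of length $\sqrt n$. Then $e=Xu_n$ with $u_n\to u\in\mathcal U$, so the empirical law of $e$ converges to $\nu_u$ with second moments. We call $e$ a *residual vector* and $\nu_u$ a *residual law*. Taking $j=\emptyset$ gives the standardized marginals of $\nu$.

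The next assumption is needed only for the example in Section 5.

**B2.** For each $u\in\mathcal U$ and each atom $b$ of $\nu_u$, there are $b_n\to b$ such that $\#\{i:u'x_i=b_n\}/n\to\nu_u(\{b\})$.

It holds, for instance, if the rows before centering take values in a fixed finite set with convergent frequencies.

We consider two classes of sequences of error distributions. In both, $(\mathbf 1_n,X,\mathcal E)$ has full column rank almost surely for large $n$, so that the criteria exist.

- *Exchangeable errors:* the law of $\mathcal E$ is invariant under row permutations. No moments are required.
- *I.i.d. errors:* the rows are independent copies of $\varepsilon$, where $E[\varepsilon]=0$, $Cov[\varepsilon]=I_p$ and $E\|\varepsilon\|^4=O(p^2)$. This is Yanagihara's model with his assumption A2.

Since the true subset is unknown, we define the overfitting probability by

$$\mathrm{OP}_n=\max_{j_*\subsetneq\omega}P\{\mathrm{IC}_m(j)<\mathrm{IC}_m(j_*)\text{ for some }j\supsetneq j_*\}.$$

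It does not depend on $\mu_*$, $\Theta_*$ or $\Sigma_*$, and on this event the true model is not selected. Let $I_{\rm ex}$ and $I_{\rm iid}$ be the infima of $\liminf_n(-n^{-1}\log\mathrm{OP}_n)$ over the two classes. Thus $I_{\rm ex}\le I_{\rm iid}$.

For $a<\infty$, put $\tau=1-\exp(-a)\in(c,1)$ and

$$I_N=\iota(c,\tau)=\frac c2\log\frac c\tau+\frac{1-c}2\log\frac{1-c}{1-\tau},\qquad \underline v=\frac{1-\tau}{1-c}<1<\overline v=\frac\tau c.$$

Throughout, $N$ is a standard normal variable independent of the other variables. Let $\mathcal M$ be the set of laws of $\sqrt v\,N$, where $v$ is random with values in $[\underline v,\overline v]$.

We write $\mathrm{KL}$ for Kullback–Leibler divergence and $\mathrm{MI}$ for mutual information. We put $D(\mu)=\mathrm{KL}(\mu\,\|\,N(0,1))$. If $Z\sim\mu$, then $\mu_\rho$ is the law of $\sqrt\rho Z+\sqrt{1-\rho}\,N$. By characteristic functions, $D(\mu_\rho)>0$ whenever $\mu$ is nonnormal and $0<\rho<1$.

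## 3. Preliminaries

We use two standard facts. First, let $B\sim\mathrm{Beta}((s-r)/2,r/2)$, with $s\to\infty$ and $r/s\to c'\in(0,1)$. Stirling's formula gives

$$P(B\le1-\tau')=\exp\{-s\,\iota(c',\tau')+o(s)\},\qquad c'\le\tau'<1.\tag{1}$$

Second, the data-processing inequality gives, for probability measures $P,Q$ and an event $A$ with $Q(A)>0$,

$$P(A)\ge\exp[-\{\mathrm{KL}(Q\|P)+\log2\}/Q(A)].\tag{2}$$

Let $V$ be the span of $\mathbf 1_n$ and the columns of $\mathcal E$, and let $d(z,V)$ be the Euclidean distance from $z$ to $V$. The first two lemmas reduce overfitting to a question about this distance (see Appendices A and B).

**Lemma 1.** *Suppose that B0 and B1 hold.*

*(i) On the overfitting event, $d(Xu,V)\le\{\exp(-a/2)+o(1)\}\sqrt n$ for some $u\in\mathcal U$, where $o(1)$ is nonrandom.*

*(ii) If $e$ is a residual vector and $s<\exp(-a)$, then $\mathrm{OP}_n\ge P\{d(e,V)^2<ns\}$ for large $n$.*

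*(iii) For each $u\in\mathcal U$, there are $\delta_n>0$, not depending on the error law, such that $\mathrm{OP}_n\ge P\{d(Xu,V)<\delta_n\}$.*

*(iv) Under i.i.d. normal errors, $-n^{-1}\log\mathrm{OP}_n$ tends to $I_N$ if $a<\infty$, and to $\infty$ otherwise.*

**Lemma 2.** *Suppose that B0 and B1 hold, and let $K\in\mathbb R$. For $u\in\mathcal U$, let $\mathbf Z=(Z_1,\dots,Z_n)'$ be an i.i.d. sample from $\nu_u$. Suppose that for each $u$ there are $\epsilon>0$, $K'>K$, and permutation-invariant sets $T_n\subseteq\mathbb R^n$ with $P(\mathbf Z\in T_n)\to1$, such that*

$$P[\mathbf Z\in T_n,\ d(\mathbf Z,F)\le\{\exp(-a/2)+2\epsilon\}\sqrt n]\le\exp(-nK')$$

*for large $n$ and all $(p+1)$-dimensional subspaces $F$. Then $I_{\rm ex}>K$.*

Our i.i.d. examples are finite normal mixtures. Let a label $\xi$ take values $y=0,\dots,L$ with fixed probabilities $\alpha_y>0$. Take real numbers $b_y$ and independent standard normal vectors $g_y$ of dimensions $p_y\ge0$, where $\sum_yp_y=p-1$. Put

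$$\varepsilon^0=(b_\xi,\ 1\{\xi=0\}g_0',\ \dots,\ 1\{\xi=L\}g_L')'.\tag{3}$$

Add independent $N_p(0,\sigma_n^2I_p)$ noise, and standardize each coordinate to obtain $\varepsilon$. Let $V^0$ denote the space $V$ formed from $n$ independent copies of $\varepsilon^0$. The remaining lemmas are proved in Appendices C–E.

**Lemma 3.** *Suppose that B0 and B1 hold.*

*(i) For any $\sigma_n>0$ and any $b_y$, possibly depending on $n$, these errors belong to the i.i.d. class. Given $z\in\mathbb R^n$ and $s>0$, we can choose $\sigma_n$ so that $P\{d(z,V)<s\}\ge P\{d(z,V^0)<s\}/2$.*

*(ii) Let $Z$ follow a residual law and be jointly distributed with $\xi$, with each $P(\xi=y\mid Z=z)$ continuous in $z$. Fix $b_y$, and put $v_y=E[(Z-b_y)^2\mid\xi=y]$. Suppose that $0<c_y\le\tau_y<1$, $\sum_y\alpha_yc_y=c$, and $\sum_y\alpha_yv_y(1-\tau_y)<\exp(-a)$. Then*

$$I_{\rm iid}\le \mathrm{MI}(Z;\xi)+\sum_y\alpha_y\iota(c_y,\tau_y).$$

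**Lemma 4.** *Let $\mu$ have mean 0 and variance 1. For each $\rho\in(0,1)$, there is a pair $(Z,\tilde Z)$ with both marginals $\mu$ and correlation $r=r(\rho)$ such that $r\to0$ as $\rho\to0$ and, for small $\rho$,*

$$\mathrm{MI}(Z;\tilde Z)\le-\tfrac12\log(1-r^2)-D(\mu_\rho).$$

**Lemma 5.** *Let $\lambda$ be a measure on $\mathbb R$ with total mass $M\in[1,\infty)$ and no atom of mass greater than 1. For each $\eta>0$, there is $t>0$ such that, for every $n$ and every subspace $F\subseteq\mathbb R^n$,*

$$\int \exp\{-t\,d(z,F)^2\}\,\lambda^{\otimes n}(dz)\le \exp(\eta n)M^{\dim F}.$$

## 4. Overfitting Exponents for Penalties of Order $n$

In this section $a<\infty$. We first derive bounds that hold for all exchangeable errors. Fix $\mu=\nu_u$ and a $(p+1)$-dimensional subspace $F$ with projection $P_F$. For small $\eta>0$, we bound the probability of

$$A_n=\{z\in T_n:d(z,F)^2\le n(1-\tau+\eta)\}.$$

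Each $T_n$ below includes the constraint $\|z\|^2\ge n(1-\eta)$. Its probability tends to 1 by the law of large numbers.

To show that the exponent is positive, let $h(z)=z1\{|z|\le B\}-E[Z1\{|Z|\le B\}]$, with $B$ so large that $E\{Z-h(Z)\}^2<\eta$. Apply $h$ coordinatewise, and require $\|z-h(z)\|^2\le\eta n$ in $T_n$. Since $\tau>c$, for small $\eta$ there is $\delta>0$ such that, on $A_n$,

$$\|P_Fh(z)\|\ge(\sqrt{\tau-2\eta}-\sqrt\eta)\sqrt n\ge(\sqrt c+2\delta)\sqrt n.$$

Also $E\|P_Fh(\mathbf Z)\|\le\sqrt{p+1}$. A convex 1-Lipschitz function of independent variables, each confined to an interval of length $2B$, exceeds its mean by $s$ with probability at most $\exp\{-s^2/(8B^2)\}$ (Boucheron *et al.*, 2013, th. 6.10). Hence $P(\mathbf Z\in A_n)\le\exp\{-n\delta^2/(8B^2)\}$ for large $n$, and Lemma 2 gives

$$I_{\rm ex}>0.\tag{4}$$

Next, suppose that $D(\mu)<\infty$. Let $f$ be the density of $\mu$ with respect to $N(0,1)$, and require instead that $\sum_i\log f(z_i)\le n\{D(\mu)+\eta\}$ in $T_n$. Put $\Omega=\overline vP_F+\underline v(I_n-P_F)$. The log-density of $N_n(0,\Omega)$ with respect to $N_n(0,I_n)$ is

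$$nI_N+o(n)+\tfrac12(1-\overline v^{-1})\|z\|^2-\tfrac12(\underline v^{-1}-\overline v^{-1})d(z,F)^2.$$

The last two terms cancel when $\|z\|^2=n$ and $d(z,F)^2=n(1-\tau)$. Consequently, for a constant $C=C(c,\tau)$ and large $n$,

$$P(\mathbf Z\in A_n)\le\exp[-n\{I_N-D(\mu)-C\eta\}]\ N_n(0,\Omega)(T_n).\tag{5}$$

If $\mu\notin\mathcal M$, the last factor can be made exponentially small. The set $\mathcal M$ is convex and weakly compact. By separation, there are a bounded 1-Lipschitz function $g$ and $\delta>0$ such that

$$\int g\,d\mu\ge E[g(\sqrt vN)]+2\delta\quad\text{for every }v\in[\underline v,\overline v].$$

Add the constraint $\sum_ig(z_i)\ge n(\int g\,d\mu-\delta)$ to $T_n$. The diagonal elements and eigenvalues of $\Omega$ lie in $[\underline v,\overline v]$. Gaussian concentration for Lipschitz functions therefore gives

$$N_n(0,\Omega)(T_n)\le\exp\{-n\delta^2/(2\overline v)\},\tag{6}$$

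where $\delta$ does not depend on $\eta$.

We now construct unfavorable errors. Let $e$ be a residual vector with law $\mu$, and let $Z\sim\mu$. We begin with a way of allocating the response dimensions among groups.

Suppose that $\sum_y\alpha_yv_y=1$ and $\underline v<v_y<\overline v$. Define $c_y$ and $\tau_y$ by

$$v_y=c_y\overline v+(1-c_y)\underline v,\qquad \tau_y=c_y\overline v/v_y.$$

Then $0<c_y<\tau_y<1$. Since $c\overline v+(1-c)\underline v=1$ and $2\iota(c_y,\tau_y)=\log v_y-c_y\log\overline v-(1-c_y)\log\underline v$, we obtain

$$\sum_y\alpha_yc_y=c,\qquad \sum_y\alpha_yv_y(1-\tau_y)=1-\tau,\qquad \sum_y\alpha_y\iota(c_y,\tau_y)=\iota(c,\tau)+\frac12\sum_y\alpha_y\log v_y.\tag{7}$$

Apply (7) with $\tau$ replaced by $\tau'>\tau$, which widens the interval at both ends. Use Lemma 3 (ii) with $b_y=0$, and let $\tau'\downarrow\tau$. For any label as in that lemma with $v_y=E[Z^2\mid\xi=y]\in[\underline v,\overline v]$, this gives

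$$I_{\rm iid}\le I_N+\mathrm{MI}(Z;\xi)+\tfrac12E[\log v_\xi].\tag{8}$$

First, let $\mu\in\mathcal M$, and write $Z=\sqrt vN$. Let $\xi$ indicate the cell containing $v$ in a finite partition of $[\underline v,\overline v]$. Its conditional probabilities given $Z$ are continuous, and

$$\mathrm{MI}(Z;\xi)\le\mathrm{MI}(Z;v)=-D(\mu)-\tfrac12E[\log v].$$

As the mesh tends to 0, $v_\xi=E[v\mid\xi]$ converges uniformly to $v$. Thus (8) yields

$$I_{\rm iid}\le I_N-D(\mu).\tag{9}$$

Second, let $3<E[Z^4]\le\infty$. Put $g(z)=\min(z^2,B)-E[\min(Z^2,B)]$, with $B$ so large that $E[g(Z)^2]>2$. Nondecreasing functions of $Z^2$ are nonnegatively correlated, so $\beta=E[g(Z)Z^2]\ge E[g(Z)^2]$. Take two labels with conditional probabilities $\{1\pm\delta g(Z)\}/2$. They are equally likely, and $v_\pm=1\pm\delta\beta$. For small $\delta>0$, (8) gives

$$I_{\rm iid}\le I_N+\frac{\delta^2}4\{2E[g(Z)^2]-\beta^2\}+O(\delta^4)<I_N.\tag{10}$$

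Third, let $\mu$ be arbitrary. We use the normal test channel of rate–distortion theory (Cover & Thomas, 2006, chap. 10). For $G=\sqrt\tau Z+\sqrt{1-\tau}\,N$, we have $E[Var(Z\mid G)]\le1-\tau$. A sufficiently fine finite quantization $\xi$ of $G$ therefore satisfies $(1-c)E[Var(Z\mid\xi)]<1-\tau$. Lemma 3 (ii), with $b_y=E[Z\mid\xi=y]$ and $c_y=\tau_y=c$, gives

$$I_{\rm iid}\le\mathrm{MI}(Z;G)=a/2-D(\mu_\tau).\tag{11}$$

Finally, we construct exchangeable errors that lower the exponent for every nonnormal $\mu$. It suffices to treat even $n$. Take $\rho$ in Lemma 4 so small that $v_\pm=1\pm r\in(\underline v,\overline v)$. Obtain $c_\pm$ and $\tau_\pm$ from (7), with weights $1/2$ and with $\tau'>\tau$ in place of $\tau$.

Let $P_\pm$ project onto $F_\pm=\{z:z_{2i}=\pm z_{2i-1},\ i\le n/2\}$. Take $p_\pm$ independent columns from $N_n(0,2P_\pm)$, where $p_++p_-=p$ and $2p_\pm/n\to c_\pm$. Then permute the rows uniformly at random. The rows are exchangeable, and each is $N_p(0,I_p)$. The rank condition holds almost surely once $p_\pm+k+1<n/2$, because the span of the preceding columns of $(\mathbf 1_n,X,\mathcal E)$ never contains the subspace from which the next column is drawn.

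Let $e^\Pi$ be a uniformly permuted copy of $e$. Then $d(e,V)^2$ is stochastically at most

$$\|P_+e^\Pi\|^2B_++\|P_-e^\Pi\|^2B_-,$$

where $B_\pm\sim\mathrm{Beta}((n/2-p_\pm)/2,p_\pm/2)$ are independent of each other and of $\Pi$.

Realize $e^\Pi$ by arranging the entries of $e$ in the rank order of an i.i.d. sample $\mathbf Z$ from $\mu$, as in Appendix B. Let $Q$ be the alternative law under which the consecutive pairs in $\mathbf Z$ are independent copies of $(Z,\tilde Z)$. Under $Q$, we have $\|\mathbf Z-e^\Pi\|^2/n\to0$ and $\|P_\pm\mathbf Z\|^2/n\to v_\pm/2$ in probability. By (2), under the original law, $\|P_\pm e^\Pi\|^2=nv_\pm/2+o(n)$ with probability at least $\exp\{-n\mathrm{MI}(Z;\tilde Z)/2+o(n)\}$.

Intersect this event with $\{B_\pm\le1-\tau_\pm\}$. Using (1), (7), Lemma 1 (ii) and Lemma 4, and letting $\tau'\downarrow\tau$, we obtain

$$I_{\rm ex}\le I_N+\tfrac12\mathrm{MI}(Z;\tilde Z)+\tfrac14\log(1-r^2)\le I_N-\tfrac12D(\mu_\rho).\tag{12}$$

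Lemmas 1 and 2, together with (4)–(6) and (9)–(12), establish the following theorem.

**Theorem 1.** *Suppose that B0 and B1 hold with $a<\infty$, and put $\bar D=\sup_{u\in\mathcal U}D(\nu_u)$. Then $I_{\rm ex}>0$ and*

$$I_N-\bar D\le I_{\rm ex}\le I_{\rm iid}\le I_N.$$

*The first inequality is strict if no $\nu_u$ belongs to $\mathcal M$. Moreover, for every residual law $\mu$:*

*(i) If $\mu\in\mathcal M$, then $I_{\rm iid}\le I_N-D(\mu)$.*

*(ii) If the fourth moment of $\mu$ exceeds 3 or is infinite, then $I_{\rm iid}<I_N$.*

*(iii) If $\mu$ is nonnormal, then $I_{\rm ex}<I_N$ and $I_{\rm iid}\le a/2-D(\mu_\tau)<a/2$.*

When $k=1$ or $\nu$ is elliptical, all the $\nu_u$ coincide up to reflection. Also, $I_N\to a/2$ as $c\to0$ with $a$ fixed. We can therefore characterize both ends of the range.

**Corollary 1.** *Under the assumptions of Theorem 1, suppose that $k=1$ or that $\nu$ is elliptical. Let $\mu$ be a standardized marginal of $\nu$.*

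*(i) $I_{\rm ex}=I_N$ if and only if $\mu$ is normal.*

*(ii) $I_{\rm ex}=I_{\rm iid}=I_N-D(\mu)$ if $\mu\in\mathcal M$. Otherwise, both exponents exceed $I_N-D(\mu)$.*

*(iii) $I_{\rm iid}=I_N$ for all $c\in(0,1)$ and all finite $a>-\log(1-c)$ if and only if $\mu$ is normal.*

## 5. Overfitting Exponents for Penalties of Larger Order

For a law $\mu$ on $\mathbb R$, let $Z\sim\mu$. For $0<\theta\le1$, define

$$q_\theta(z)=\max\{\mu(\{z\}),\theta\},\qquad M(\theta)=E[1/q_\theta(Z)],$$

$$H_c(\mu)=\sup_{0<\theta\le1}\Phi(\theta),\qquad \Phi(\theta)=-E[\log q_\theta(Z)]-c\log M(\theta).$$

Let $s_0$ be the mass of the nonatomic part of $\mu$, and let $\gamma_1,\gamma_2,\dots$ be the masses of its atoms. Since $\Phi(\theta)\ge(s_0-c)\log(1/\theta)$, we have $H_c(\mu)=\infty$ if $s_0>c$.

The function $\theta M(\theta)=s_0+\sum_l\min(\gamma_l,\theta)$ increases continuously from $s_0$, strictly until it reaches 1. If $s_0<c$, it equals $c$ at a unique $\theta_*>0$. Almost everywhere,

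$$\Phi'(\theta)=\frac{P\{\mu(\{Z\})<\theta\}}\theta\left\{\frac c{\theta M(\theta)}-1\right\}.$$

Thus, when $s_0<c$,

$$H_c(\mu)=\Phi(\theta_*)=-E[\log q_{\theta_*}(Z)]+c\log(\theta_*/c)<\infty.\tag{13}$$

We first derive the guarantee for $a=\infty$. Fix $\mu=\nu_u$, $\theta$ and $\eta>0$. The measure $\lambda(dz)=\mu(dz)/q_\theta(z)$ satisfies the conditions of Lemma 5; let $t$ be the resulting constant. Let $T_n$ be the set on which $\sum_i\log q_\theta(z_i)\le n\{E[\log q_\theta(Z)]+\eta\}$. Changing measure from $\mu^{\otimes n}$ to $\lambda^{\otimes n}$ gives, for $\dim F=p+1$,

$$P\{\mathbf Z\in T_n,\ d(\mathbf Z,F)\le2\epsilon\sqrt n\}\le\exp[n\{E[\log q_\theta(Z)]+2\eta+4t\epsilon^2\}]\,M(\theta)^{p+1}.$$

Choosing first $\eta$ and then $\epsilon$ small makes the exponent arbitrarily close to $\Phi(\theta)$. Lemma 2 therefore gives

$$I_{\rm ex}\ge\inf_{u\in\mathcal U}H_c(\nu_u).\tag{14}$$

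Next, we construct matching i.i.d. errors, for any value of $a$. Assume B2, and let $\mu=\nu_u$ have $s_0<c$. Fix $\theta<\theta_*$, and put $c'=\theta M(\theta)<c$. Only finitely many atoms have mass above $\theta$. Number them $1,\dots,L$, and let $b_1,\dots,b_L$ be the corresponding $n$-dependent values in B2. In (3), take

$$\alpha_0=c',\quad b_0=0,\quad p_0=p-1;\qquad \alpha_l=\gamma_l-\theta,\quad p_l=0\quad(l\ge1).$$

Define another law $Q$ of independent labels as follows. A row with $u'x_i=b_l$, $l\ge1$, receives label 0 with probability $\theta/\gamma_l$, and label $l$ otherwise. Every other row receives label 0.

Relative to $(\alpha_y)$, the two types of row contribute divergences $(\theta/\gamma_l)\log(\theta/c')-\log\gamma_l$ and $-\log c'$, respectively. By B2, the total divergence divided by $n$ tends to

$$-E[\log q_\theta(Z)]+c'\log(\theta/c').\tag{15}$$

With $Q$-probability tending to 1, at most $p-1$ rows have label 0, and $u'x_i=b_{\xi_i}$ in all other rows. On this event, the normal block almost surely spans every vector supported on the rows with label 0. The first error coordinate agrees with $Xu$ on the remaining rows. Hence $Xu\in V^0$.

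It follows from (2), Lemma 3 (i) and Lemma 1 (iii) that $I_{\rm iid}$ is at most (15). Letting $\theta\uparrow\theta_*$ and using (13) gives $I_{\rm iid}\le H_c(\nu_u)$. Together with (14), this proves the following theorem.

**Theorem 2.** *Suppose that B0 and B1 hold, and put $H=\inf_{u\in\mathcal U}H_c(\nu_u)$.*

*(i) If $a=\infty$, then $I_{\rm ex}\ge H$.*

*(ii) If B2 holds and no $\nu_u$ has nonatomic mass exactly $c$, then $I_{\rm iid}\le H$, whether $a$ is finite or infinite.*

For a complete balanced factorial design with $L$ levels per factor, every $\nu_u$ has atoms of mass at most $1/L$. Taking $\theta=1/L$ gives $H_c(\nu_u)\ge(1-c)\log L$, and (13) gives equality for a single factor. For an indicator variable with frequency $s\le c/2$, we have $\theta_*=c-s$. These observations yield the following consequences.

**Corollary 2.** *Consider the HQC, BIC or CAIC under the assumptions of Theorem 2 (ii). Then $I_{\rm ex}=I_{\rm iid}=H$, and the following hold.*

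*(i) The exponent is finite if and only if the atoms of some $\nu_u$ have total mass greater than $1-c$.*

*(ii) For a complete balanced factorial design in which each factor is one column with $L$ fixed levels, the exponent is $(1-c)\log L$.*

*(iii) For a single centered indicator with limiting frequency $s\in(0,c/2]$, it is $\mathsf h(s)-c\,\mathsf h(s/c)$, where $\mathsf h(s)=-s\log s-(1-s)\log(1-s)$.*

## 6. Numerical Study

Table 1 evaluates the closed forms above; no simulation is involved. The last two columns are the exact worst-case exponents of the HQC, BIC and CAIC, whose exponents under normality are infinite.

**Table 1.** Overfitting exponents

| $c$ | $I_N$, AIC | $I_N$, $\mathrm{AIC_c}$ | $H$, two equal groups | $H$, groups of 1% and 99% |
|---|---|---|---|---|
| 0.1 | 0.0128 | 0.0213 | 0.6238 | 0.0235 |
| 0.3 | 0.0239 | 0.1242 | 0.4852 | 0.0122 |
| 0.5 | 0.0181 | 0.4162 | 0.3466 | 0.0070 |

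For the unbalanced design with $c=0.3$ or $0.5$, the BIC under suitable i.i.d. errors overfits exponentially more often than the AIC under normal errors. By Theorem 2 (ii), no increase in the penalty removes this effect. At $c=0.5$, i.i.d. errors can lower the exponent of the $\mathrm{AIC_c}$ even for two equal groups.

## 7. Conclusion and Discussion

Under B1, Yanagihara's condition against overfitting yields exponential decay for all exchangeable errors, without moment assumptions. His conclusion that nonnormality has no influence does not extend to the rate. Corollaries 1 (ii) and 2 give the exact worst case within his i.i.d. model, and finite normal mixtures approach it.

For finite $a$, we have not determined the exponent for every design. In particular, the strict loss for all nonnormal designs at a given $(c,a)$ uses dependent, exchangeable rows. Whether i.i.d. errors can lower the exponent of the AIC for two equal groups remains open. The boundary case $s_0=c$ is also unresolved. We have not studied underfitting, whose probability depends on the signal.

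## Appendix

### A. Proof of Lemma 1

Let $j\supseteq j_*$ and $l\notin j$. Expanding the Gram determinant of $(\mathbf 1_n,X_j,X_{\{l\}},\mathcal E)$ in two orders gives

$$\Lambda_{l|j}:=\frac{|\hat\Sigma_{j\cup\{l\}}|}{|\hat\Sigma_j|}=\frac{\min_\beta d(X_{\{l\}}-X_j\beta,V)^2}{\|(I_n-P_j)X_{\{l\}}\|^2}.$$

Let $A_{l|j}$ be the event that the ratio on the right is less than $\exp[-\{m(j\cup\{l\})-m(j)\}/n]$. Adding variables one at a time shows that overfitting implies some $A_{l|j}$. Conversely, taking $j_*=j$ gives $\mathrm{OP}_n\ge P(A_{l|j})$.

The denominator is at most $\|X_{\{l\}}-X_j\beta\|^2$ for every $\beta$. Also, $\|Xu\|^2/n\to1$ uniformly on $\mathcal U$. Rescaling the minimizing vector proves (i).

The least-squares choice of $\beta$ gives $\Lambda_{l|j}\le d(e,V)^2/n$, which proves (ii). For (iii), choose $l$ with $u_l\ne0$, and take $j=\omega\setminus\{l\}$. The numerator is then at most $d(Xu,V)^2/u_l^2$.

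Under normality, $\Lambda_{l|j}\sim\mathrm{Beta}((n-1-\#j-p)/2,p/2)$. There are finitely many pairs $(l,j)$, so (1) proves (iv). ∎

### B. Proof of Lemma 2

Fix $u$, and put $z=Xu$. Take $\mathbf Z$ independent of $V$. Let $\Pi$ be its rank permutation, with ties broken at random. Then $\Pi$ is uniform and independent of the order statistics. Arrange the entries of $z$ in this rank order to obtain $z^\Pi$.

The quantity $\|\mathbf Z-z^\Pi\|/\sqrt n$ is the quadratic Wasserstein distance between the two empirical laws. It depends only on the order statistics. It tends to 0 in probability, because both laws converge to $\nu_u$ with second moments. Thus the event

$$\{\mathbf Z\in T_n,\ \|\mathbf Z-z^\Pi\|\le\epsilon\sqrt n\}$$

is independent of $(\Pi,V)$ and eventually has probability at least $1/2$.

By exchangeability, $d(z,V)$ and $d(z^\Pi,V)$ have the same law. Conditioning on $V$ and using the hypothesis, we obtain

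$$P[d(Xu,V)\le\{\exp(-a/2)+\epsilon\}\sqrt n]\le2\exp(-nK').$$

Cover $\mathcal U$ by finitely many balls with centers $u$ and radii $\epsilon(u)/2$ in the $R_0$-norm. By Lemma 1 (i), for large $n$ overfitting implies one of the corresponding events. The smallest of the finitely many constants $K'$ exceeds $K$, and none depends on the error law. ∎

### C. Proof of Lemma 3

The coordinates of (3) are uncorrelated. For each coordinate, the fourth central moment is at most $3/\min_y\alpha_y$ times the squared variance. Adding independent normal noise preserves this bound. Hence $Cov[\varepsilon]=I_p$ and $E\|\varepsilon\|^4=O(p^2)$. The errors have a density, so the rank condition holds.

Standardization does not change $V$. As $\sigma_n\to0$ with $n$ fixed, each vector of $V^0$ is a limit of vectors of $V$. Therefore $\limsup d(z,V)\le d(z,V^0)$, and Fatou's lemma completes the proof of (i).

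For (ii), let $e$ be the residual vector, and choose $p_y/n\to\alpha_yc_y$. Put $n_y=\#\{i:\xi_i=y\}$ and $S_y=\sum_{i:\xi_i=y}(e_i-b_y)^2$.

Let $Q$ make the labels independent, with $Q(\xi_i=y)=P(\xi=y\mid Z=e_i)$. By continuity, its divergence from the i.i.d. label law is $n\mathrm{MI}(Z;\xi)+o(n)$. Under $Q$, we have $n_y/n\to\alpha_y$ and $S_y/n\to\alpha_yv_y$ in probability. Indeed, the means converge by B1, and the variances vanish because $\sum_ie_i^4=o(n^2)$. By (2), under the i.i.d. label law, these relations hold within a tolerance tending to 0 with probability at least $\exp\{-n\mathrm{MI}(Z;\xi)+o(n)\}$.

Given such labels, $V^0$ contains $(b_{\xi_i})_{i\le n}$. It also contains independent, uniformly distributed $p_y$-dimensional subspaces of the coordinate spaces of the groups. Hence $d(e,V^0)^2$ is stochastically at most $\sum_yS_yB_y$, where the $B_y\sim\mathrm{Beta}((n_y-p_y)/2,p_y/2)$ are independent.

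By (1), the conditional probability that $B_y\le1-\tau_y$ for every $y$ is $\exp\{-n\sum_y\alpha_y\iota(c_y,\tau_y)+o(n)\}$. On this event, $\sum_yS_yB_y<ns$ for a fixed $s<\exp(-a)$ and large $n$. Part (i) and Lemma 1 (ii) finish the proof. ∎

### D. Proof of Lemma 4

Let $G=\sqrt\rho Z+\sqrt{1-\rho}\,N$, and let $\tilde Z$ be a conditionally independent copy of $Z$ given $G$. The chain rule gives

$$\mathrm{MI}(Z;\tilde Z)=2\mathrm{MI}(Z;G)-\mathrm{MI}(Z,\tilde Z;G),\qquad \mathrm{MI}(Z;G)=-\tfrac12\log(1-\rho)-D(\mu_\rho).$$

Since $\mathrm{MI}(Z;\tilde Z)\le\mathrm{MI}(Z;G)\to0$ as $\rho\to0$, the joint law converges to $\mu\otimes\mu$ in total variation. The products $Z\tilde Z$ are uniformly integrable, because $|Z\tilde Z|\le(Z^2+\tilde Z^2)/2$. Thus $r\to0$.

The best linear predictor of $G$ from $Z+\tilde Z$ has error variance $1-2\rho/(1+r)$. The normal law maximizes entropy at a given variance, so

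$$\mathrm{MI}(Z,\tilde Z;G)\ge-\tfrac12\log\frac{1+r-2\rho}{1+r}-D(\mu_\rho).$$

Consequently,

$$\mathrm{MI}(Z;\tilde Z)\le\frac12\log\frac{1+r-2\rho}{(1+r)(1-\rho)^2}-D(\mu_\rho).$$

The claim follows from $(1+r-2\rho)(1-r)=(1-\rho)^2-(r-\rho)^2\le(1-\rho)^2$. ∎

### E. Proof of Lemma 5

We use the geometric Brascamp–Lieb inequality (Ball, 1989). It states that if unit vectors $\zeta_i\in F$ and weights $w_i>0$ satisfy $\sum_iw_i\zeta_i\zeta_i'=P_F$, then, for nonnegative integrable $f_i$,

$$\int_F\prod_if_i(\zeta_i'y)^{w_i}\,dy\le\prod_i\Big(\int_{\mathbb R}f_i\Big)^{w_i}.$$

Its application to coordinate projections follows Ball's treatment of cube sections; see also Livshyts *et al.* (2016).

Put $\kappa(s)=\int\exp\{-t(z-s)^2\}\lambda(dz)$. For $0<w\le1$, define the norm

$$\|f\|_{(w)}=\Big\{\sqrt{t/(\pi w)}\int|f(s)|^{1/w}ds\Big\}^w,$$

and let $\|f\|_{(0)}=\sup|f|$. Let $w_i$ be the diagonal elements of $P_F$, so that $\sum_iw_i=\dim F$. When $w_i>0$, let $\zeta_i$ be the normalized $i$th column of $P_F$. For $y\in F$, we have $y_i=\sqrt{w_i}\,\zeta_i'y$, and $y_i=0$ if $w_i=0$.

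Gaussian integration over $F$, followed by the inequality above with $f_i(s)=\kappa(\sqrt{w_i}s)^{1/w_i}$, gives

$$\int\exp\{-t\,d(z,F)^2\}\lambda^{\otimes n}(dz)=\Big(\frac t\pi\Big)^{\dim F/2}\int_F\prod_i\kappa(y_i)\,dy\le\prod_i\|\kappa\|_{(w_i)}.\tag{E.1}$$

Since $\lambda$ is finite and its atoms have mass at most 1, there is $\delta>0$ such that $\lambda([s-\delta,s+\delta])\le1+\eta/2$ for all $s$. Write $\kappa=\kappa_1+\kappa_2$, according to whether $|z-s|\le\delta$ or not. Hölder's inequality gives

$$\kappa_1(s)^{1/w}\le(1+\eta/2)^{1/w-1}\int\exp\{-t(z-s)^2/w\}\lambda(dz),$$

and hence $\|\kappa_1\|_{(w)}\le(1+\eta/2)M^w$. Moreover,

$$\kappa_2(s)\le\exp(-t\delta^2/2)\int\exp\{-t(z-s)^2/2\}\lambda(dz),$$

so Minkowski's inequality gives $\|\kappa_2\|_{(w)}\le\sqrt2M\exp(-t\delta^2/2)$. Both norm bounds also hold at $w=0$.

Choose $t$ so that the second bound is at most $\eta/2$. Since $M\ge1$, we then have $\|\kappa\|_{(w)}\le(1+\eta)M^w$ for all $w\in[0,1]$. Substituting this into (E.1) proves the lemma. ∎
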